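# Good deals in diffusion markets: Existence, critical confidence level and size

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G10, 91G20, 91G70, 60H30.

**J.E.L.** G11, G12, G13, G22.

**Key-words** Conditional value at risk; Good deal; Bounded stochastic discount factor; Stochastic volatility; Good deal size.

**Abstract.** A market has good deals if portfolios of a fixed price can have arbitrarily negative risk. We determine the confidence levels at which this happens for the $CVaR$ in a frictionless market, complete or not, driven by a non-explosive diffusion with smooth coefficients. The critical level is given by a product formula and by a linear problem on the state space. If the traded shocks can steer the state between any two points, the answer is explicit. Good deals then disappear at some level if and only if the Sharpe ratios are derivatives of a single function satisfying two one-sided bounds, and the critical level has a closed form. With a constant positive excess return and negative correlation, the Hull and White, GARCH, Scott and 3/2 volatility models turn out to have no good deals at high levels, while the Heston model (under the Feller condition) has them at every level. For steerable markets with a compact state space, a good deal size that never vanishes tends to 100%, and we find its exact logarithmic rate. The rate is governed by the least modification of the Sharpe ratios that removes good deals.

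## 1 Introduction

Balbás, Garrido and Okhrati (2016) call a good deal ($GD$) a sequence of portfolios of price one whose risk tends to $-\infty$ and whose expected pay-off tends to $+\infty$. They introduce a measure $\tilde N$ of its size and interpret it as a minimum modification of prices. For the $CVaR$ and a complete model with an unbounded stochastic discount factor ($SDF$), they obtain $\tilde N>100\%$. They list the Black and Scholes model and the continuous time stochastic volatility models among those affected, and suggest in a footnote that pricing models should perhaps exclude good deals as well as arbitrage.

This raises three questions. Which continuous time models exclude good deals, and at which confidence levels? Which prices do they impose on the risks that are not traded? When good deals remain, which feature of the model determines their size?

The known criteria are stated in terms of the $SDF$. Good deals for the $CVaR$ at level $\alpha$ are absent exactly when some $SDF$ is bounded by $1/(1-\alpha)$. Versions of this duality appear in Cherny (2008), Balbás *et al.* (2013) and Herdegen and Khan (2022), and Armstrong and Brigo (2019) analyze complete markets and the Markowitz model. An incomplete diffusion market, however, has infinitely many discount factors, most of them path dependent, and the duality does not tell whether one is bounded. For the related problem of two-sided bounds, Biagini and Pınar (2013) point out the lack of a characterization in continuous time. Hobson (2004) studies the discount factor of least $L^q$ norm in stochastic volatility models for finite $q$. Our problem is the case $q=\infty$.

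We will answer in terms of the coefficients of the model. The idea is that a very large position, held for a very short time, moves the state along a deterministic path once probabilities are weighted by wealth. The expected return of the position is determined by the risk premium accumulated along that path. If a closed path has a non-zero premium, it can be repeated, and good deals exist at every level.

Theorem 5 turns this idea into a formula for the critical level of every smooth non-explosive diffusion market. Theorem 8 solves the formula when the traded shocks can steer the state between any two points. The Sharpe ratios must then derive from a potential $u$, and good deals are absent if and only if

$$\log\frac1{1-\alpha}\ \ge\ u(x)-\inf u+T\sup\kappa_u ,$$

where $x$ is the initial state, $T$ is the horizon and $\kappa_u$ is an explicit differential expression. In these markets at most one choice of smooth state dependent premia for the untraded risks gives a bounded $SDF$ (Corollary 9). Several classical stochastic volatility models pass the test (Corollary 13), so the pathology is not a general feature of this class.

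Theorem 11 treats the size in steerable markets with a compact state space. Let $\mathcal S$ be the largest premium per unit of length of a closed path. It equals the least uniform modification of the Sharpe ratios that removes good deals at some level. If $\mathcal S>0$, then

$$\tilde N=1+\exp\left(-(1+o(1))\frac{\log^2(1-\alpha)}{2\mathcal S^2T}\right),\qquad\alpha\to1 .$$

Some tools have clear precedents. Steering by a change of measure goes back to the support theorem of Stroock and Varadhan (1972). The product formula is in the spirit of Nisio (1976) and of the face-lifting of Broadie *et al.* (1998). Truman *et al.* (2012) obtain a gradient condition by assuming that a Girsanov density is path independent, whereas here it follows from an upper bound on an arbitrary $SDF$. Integrating the volatility noise by Itô's formula is familiar from the study of moments of asset prices (Jourdain, 2004, Lions and Musiela, 2007, Bourdon and Jeannin, 2026). The dual formula for $\mathcal S$ is a version of the formula of Contreras *et al.* (1998) for Mañé's critical value.

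Section 2 describes the market. Section 3 contains the main results and their application to stochastic volatility. Section 4 draws actuarial and financial consequences, and Section 5 concludes.

## 2 Preliminaries and Notations

Let $W=(W^1,\dots,W^m)$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $(\mathcal F_t)$, and let $T>0$. The state space $D$ is a connected smooth manifold without boundary, such as an open subset of $\mathbb R^n$, a torus or a point. We embed it as a closed submanifold of a Euclidean space, so that the sets $\{y\in D;\ |y|\le r\}$ are compact. The state solves the Stratonovich equation

$$dX_t=A_0(X_t)\,dt+\sum_{k=1}^mA_k(X_t)\circ dW^k_t,\qquad X_0=x. \tag{1}$$

Its generator is $\mathcal L=A_0+\frac12\sum_{k=1}^mA_k^2$, and $b$ denotes its Itô drift in the ambient coordinates.

The interest rate is zero. There are $d\le m$ risky assets, driven by $W^1,\dots,W^d$ through an invertible volatility matrix. Trading gains are therefore the stochastic integrals with respect to

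$$R^i_t=W^i_t+\int_0^t\theta_i(X_s)\,ds,\qquad i=1,\dots,d, \tag{2}$$

where $\theta:D\to\mathbb R^d$ is the vector of Sharpe ratios of the traded shocks.

**Assumption 1** *The vector fields $A_0,\dots,A_m$ and the function $\theta$ are smooth, and (1) does not explode from any initial state.* □

This assumption holds throughout. Write $P_hf(y)=\mathbb E_y(f(X_h))$. By localization, the law of $X_h$ is weakly continuous in $(h,y)$. Hence $(h,y)\mapsto P_hf(y)$ is upper semicontinuous (u.s.c.) whenever $f$ is bounded and u.s.c.

A *portfolio* is a process $V=V_0+\int H\cdot dR$ on $[0,T]$, with $H$ predictable, $\int_0^T|H|^2dt<\infty$ and $\sup_t|V_t|\in L^2$. Its price is $V_0$ and its pay-off is $V_T$. For $\alpha\in(0,1)$ put

$$c=\frac1{1-\alpha},\qquad L=\log c,\qquad\Delta_\alpha=\{z;\ 0\le z\le c,\ \mathbb E(z)=1\}.$$

The $CVaR$ of a pay-off $\zeta$ is (Rockafellar and Uryasev, 2000)

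$$\rho_\alpha(\zeta)=\max_{z\in\Delta_\alpha}\{-\mathbb E(z\zeta)\}=\min_{w\in\mathbb R}\{-w+c\,\mathbb E((w-\zeta)^+)\}. \tag{3}$$

**Definition 1** *A $GD$ at level $\alpha$ is a sequence of portfolios of price one whose risk $\rho_\alpha$ tends to $-\infty$. The market is compatible with $\rho_\alpha$ if there is no such sequence. The $GD$ size is*

$$\tilde N_\alpha=\sup\{-\rho_\alpha(U_T-V_T);\ U,V\ge0\text{ portfolios},\ U_0\le V_0\le1\}. \tag{4}$$

□

The expected pay-offs of a $GD$ tend to $+\infty$ because $1\in\Delta_\alpha$. By homogeneity and translation invariance, compatibility means that $\rho_\alpha(V_T)\ge-V_0$ for every portfolio. Problem (4) is Problem (26) of Balbás *et al.* (2016), with both legs required to be traded.

An $SDF$ is an $\mathcal F_T$-measurable $z\ge0$ such that $\mathbb E(zV_T)=V_0$ for every bounded portfolio. By stopping and Fatou's lemma, $\mathbb E(zV_T)\le V_0$ for every non-negative portfolio. If $z$ is bounded, dominated convergence gives equality for every portfolio. Applying this to the gains made after a date $t$ on an event of $\mathcal F_t$ shows that $ZV$ is then a martingale, where $Z_t=\mathbb E(z\,|\,\mathcal F_t)$.

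If $\lambda:D\to\mathbb R^m$ is smooth and $\lambda_i=\theta_i$ for $i\le d$, put $z^\lambda=\mathcal E(-\int\lambda(X)\cdot dW)_T$, where $\mathcal E$ is the stochastic exponential. By Girsanov's theorem, $z^\lambda$ is an $SDF$ if and only if its mean is one.

Our main object is the least expected pay-off of one dollar invested with limited liability,

$$p=p(T,x)=\inf\{\mathbb E(V_T);\ V\ge0\text{ a portfolio},\ V_0=1\}. \tag{5}$$

By stopping, bounded portfolios give the same infimum. Parts *a*) and *b*) below are the known duality, in the form that we need.

**Proposition 2** *a) The market is compatible with $\rho_\alpha$ if and only if $\alpha\ge1-p$. In that case $\tilde N_\alpha=0$.*

*b) There is a bounded $SDF$ if and only if $p>0$, and then $1/p=\min\{\|z\|_\infty;\ z\text{ is an }SDF\}$.*

*c) Suppose that $p=0$. If $B>1$ and some portfolio satisfies $V_0=1$, $0\le V\le B$ and $\mathbb E(V_T)\le1/(2c)$, then $\tilde N_\alpha\ge1+1/(2B)$. In particular, $\tilde N_\alpha>1$ for every $\alpha$.*

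**Proof.** Every portfolio satisfies

$$pV_0\le\mathbb E(V_T^+). \tag{6}$$

This is trivial if $V_0\le0$, and otherwise it follows by stopping $V$ at its first zero.

*a*) Let $cp\ge1$ and $V_0=0$. Applying (6) to $w-V$ gives $-w+c\,\mathbb E((w-V_T)^+)\ge0$ for $w>0$, and this is obvious for $w\le0$. Hence $\rho_\alpha(V_T)\ge0$, which gives compatibility and $\tilde N_\alpha=0$. If $cp<1$, some $V$ in (5) has $\rho_\alpha(1-V_T)\le-1+c\,\mathbb E(V_T)<0$, although $1-V$ has price zero.

*b*) A bounded $SDF$ gives $1\le\|z\|_\infty\mathbb E(V_T)$ in (5). Conversely, let $p>0$. By (6), the map $V_T\mapsto V_0$ is well defined on the pay-offs of bounded portfolios, and it is dominated by the sublinear functional $\zeta\mapsto\mathbb E(\zeta^+)/p$. A Hahn–Banach extension to $L^1(\mathcal F_T)$ is represented by an $SDF$ with $0\le z\le1/p$.

*c*) The portfolio $U=(B-V)/(B-1)$ is non-negative and has price one. For every $V'$ feasible in (5) and every $z\in\Delta_\alpha$,

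$$\mathbb E(z(U_T-V'_T))\ge\frac{B-1/2}{B-1}-c\,\mathbb E(V'_T).$$

Let $\mathbb E(V'_T)\to0$. □

Thus $1-p$ is the *critical confidence level*. To compute it we use deterministic paths. Write $a\cdot A=\sum_{i\le d}a_iA_i$ and $Au=(A_1u,\dots,A_du)$. Only the traded shocks enter these expressions.

**Definition 3** *A path is a bounded measurable control $a:[0,1]\to\mathbb R^d$ together with a solution $\gamma:[0,1]\to D$ of $\dot\gamma=a\cdot A(\gamma)$. Its length and its premium are*

$$\ell(\gamma)=\int_0^1|a(s)|\,ds,\qquad\Theta(\gamma)=\int_0^1a(s)\cdot\theta(\gamma(s))\,ds. \tag{7}$$

*It is a loop if $\gamma(0)=\gamma(1)$.* □

Paths may be concatenated, and reparametrized so that $|a|$ is constant. Reversing a path changes the sign of its premium. By Gronwall's lemma, the pairs $(\gamma(0),a)$ for which the path exists form an open set, with the $L^1$ norm on controls, and $(\gamma(1),\Theta(\gamma))$ is continuous on this set.

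Let $\pi$ be a predictable $\mathbb R^d$-valued process such that $\int_0^T|\pi|^2dt$ is bounded and, for some $r$, $\pi_t=0$ whenever $|X_t|>r$. Put $M^\pi=\mathcal E(\sum_{i\le d}\int\pi_i\,dW^i)$ and $I_t=\int_0^t\pi\cdot\theta(X)\,ds$. The process $I$ is bounded and $M^\pi$ is a square integrable martingale. Therefore

$$V^\pi=\mathcal E\Big(\int\pi\cdot dR\Big)=M^\pi e^{I} \tag{8}$$

is a portfolio. Under the probability $\mathbb P^\pi$ with density $M^\pi_T$, there is an $(\mathcal F_t)$-Brownian motion $\tilde W$ such that

$$dX=(b(X)+\pi\cdot A(X))\,dt+\sum_{k=1}^mA_k(X)\,d\tilde W^k. \tag{9}$$

**Lemma 4** *Fix a control $a$ and a radius $r$. Let $\pi_t=\varepsilon^{-1}a(t/\varepsilon)$ until the first time at which $t=\varepsilon$ or $|X_t|\ge r$, and let $\pi=0$ from then on. Consider the initial states $y$ whose path $\gamma_y$ with control $a$ exists and satisfies $|\gamma_y|\le r-1$. As $\varepsilon\to0$,*

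$$(X_\varepsilon,I_\varepsilon)\to(\gamma_y(1),\Theta(\gamma_y))$$

*in $\mathbb P_y^\pi$-probability, uniformly over these $y$. Moreover, $I_\varepsilon$ is bounded uniformly in $\varepsilon$ and $y$.*

**Proof.** By (9), until $|X|$ reaches $r$, the process $s\mapsto X_{\varepsilon s}$ solves the integral equation of $\gamma_y$ with an additive error. The supremum of this error has $L^2$ norm $O(\sqrt\varepsilon)$, uniformly in $y$. By Gronwall's lemma, the same estimate holds for the distance to $\gamma_y$. Reaching $r$ requires this distance to be at least one, so it has probability $O(\varepsilon)$. The assertions follow because $\theta$ is bounded and uniformly continuous on $\{|y|\le r\}$. □

## 3 Existence and size of good deals

### 3.1 The critical level of a general diffusion market

For a bounded $f:D\to[0,\infty)$ define

$$\mathcal Hf(y)=\inf\{e^{\Theta(\gamma)}f(\gamma(1));\ \gamma\text{ a path},\ \gamma(0)=y\}. \tag{10}$$

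Call $f$ *flat* if

$$f(\gamma(0))=e^{\Theta(\gamma)}f(\gamma(1))\quad\text{for every path }\gamma. \tag{11}$$

The operator $\mathcal H$ is monotone, and $\mathcal Hf\le f$. Concatenation and reversal show that $\mathcal Hf$ is flat. If $f$ is u.s.c., so is $\mathcal Hf$, because each control contributes to (10) a function that is u.s.c. on an open set. For such $f$, continuity in the control also allows us to restrict (10) to a countable $L^1$-dense set of controls.

For $t>0$ put

$$q(t,\cdot)=\inf\{\mathcal HP_{h_1}\mathcal HP_{h_2}\cdots\mathcal HP_{h_n}1;\ n\ge1,\ h_j>0,\ h_1+\dots+h_n=t\}. \tag{12}$$

Consider also the linear problem

$$\mathrm{Max}\ \phi(T,x)\quad\begin{cases}\phi(t,\cdot):D\to[0,1]\text{ is Borel and flat},&0<t\le T\\ \phi(t+h,\cdot)\le P_h\phi(t,\cdot),&0<t<t+h\le T\end{cases} \tag{13}$$

in the unknown function $\phi$.

**Theorem 5** *Under Assumption 1, $p(T,x)=q(T,x)$. The function $q$ solves (13), so $p(T,x)$ is also the optimal value of that problem.*

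**Proof.** *Step 1: $q$ is feasible.* The functions in (12) are flat and u.s.c., with values in $[0,1]$, and so is their infimum. Refining a partition decreases the corresponding function, because $\mathcal Hf\le f$. The family is thus directed downwards. Since its members are u.s.c. and $D$ has a countable base, it contains a sequence $q_n\downarrow q(t,\cdot)$. Then

$$q(t+h,\cdot)\le\mathcal HP_hq_n\le P_hq_n\downarrow P_hq(t,\cdot).$$

*Step 2: $p\le q(T,x)$.* We may suppose that $p>0$. Take an $SDF$ $z\le1/p$ and its martingale $Z$. We claim that, for $g\ge0$ bounded and u.s.c., and $h>0$,

$$Z_{t+h}\le g(X_{t+h})\ \text{a.s.}\quad\Longrightarrow\quad Z_t\le\mathcal HP_hg(X_t)\ \text{a.s.} \tag{14}$$

Hold one dollar until $t$, and then start the strategy of Lemma 4 with $\varepsilon<h$. Since $ZV$ is a martingale, the Markov property and (8) give

$$Z_t=\mathbb E(Z_{t+h}V_{t+h}\,|\,\mathcal F_t)\le F_{a,r,\varepsilon}(X_t),\qquad F_{a,r,\varepsilon}(y)=\mathbb E^\pi_y\big(e^{I_\varepsilon}P_{h-\varepsilon}g(X_\varepsilon)\big).$$

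Outside one null set, this holds for all $a$ in a countable dense set, all integer $r$ and all rational $\varepsilon\in(0,h)$. Suppose that the path $\gamma_y$ with control $a$ exists and that $r$ is large. Lemma 4 and the joint upper semicontinuity of $P_hg(y)$ yield

$$\limsup_{\varepsilon\to0}F_{a,r,\varepsilon}(y)\le e^{\Theta(\gamma_y)}P_hg(\gamma_y(1)).$$

Taking the infimum over $a$ proves (14).

Now start from $Z_T\le1/p$ and apply (14) backwards along a partition. Since $Z_0=1$, we obtain $p\le\mathcal HP_{h_1}\cdots\mathcal HP_{h_n}1(x)$.

*Step 3: $\phi(T,x)\le p$ for every feasible $\phi$.* Let $V$ be feasible in (5). Replacing it by $(1-\delta)V+\delta$, with $\delta$ arbitrarily small, we may write $V=\mathcal E(\int\pi\cdot dR)$. For $r>|x|$, let $\tau$ be the first time at which $t=T$, or $|X_t|\ge r$, or $\int_0^t|\pi|^2ds\ge r$. Dominated convergence gives $\mathbb E(V_\tau)\to\mathbb E(V_T)$ as $r\to\infty$. We may therefore fix $r$ and set $\pi=0$ after $\tau$. By (8), it remains to prove that

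$$\phi(T,x)\le\mathbb E^\pi(e^{I_T}). \tag{15}$$

We work under $\mathbb P^\pi$ and split (9) into diffusion steps and paths. Put $h=T/n$, $t_j=jh$ and $a_j=\int_{t_{j-1}}^{t_j}\pi\,ds$. Then $|a_j|\le\sqrt{rh}$ and $\sum_j|a_j|\le\sqrt{rT}$. Define an adapted process $Y$, with $Y_0=x$, by the following rules.

- Between grid times, $Y$ solves (1) driven by $\tilde W$.
- If $1\le j<n$ and $|Y_{t_j-}|\le r+1$, then $Y$ jumps at $t_j$ to the end of the path from $Y_{t_j-}$ with constant control $a_j$. We call its premium $\Theta_j$.
- Otherwise $Y$ does not jump, and $\Theta_j=0$.

For large $n$ all these paths exist and stay in $\{|y|\le r+2\}$. Hence $J_n=\sum_{j<n}\Theta_j$ is bounded uniformly in $n$.

Flatness gives $e^{\Theta_j}\phi(T-t_j,Y_{t_j})=\phi(T-t_j,Y_{t_j-})$. The conditional expectation of the right hand side given $\mathcal F_{t_{j-1}}$ is

$$P_h\phi(T-t_j,\cdot)(Y_{t_{j-1}})\ge\phi(T-t_{j-1},Y_{t_{j-1}}).$$

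Thus $e^{\Theta_1+\dots+\Theta_j}\phi(T-t_j,Y_{t_j})$, $0\le j<n$, is a submartingale. Since $\phi\le1$, we get $\phi(T,x)\le\mathbb E^\pi(e^{J_n})$. So (15) will follow once $J_n\to I_T$ in probability.

Let $\sigma$ be the first time at which $t=T$ or $\max\{|X_t|,|Y_t|\}\ge r+1$. Let $\omega_n$ be the largest oscillation of $Y$ on the sets $[t_{j-1},t_j)\cap[0,\sigma]$. The Burkholder–Davis–Gundy inequality gives $\mathbb E^\pi(\omega_n^4)=O(nh^2)\to0$. For $j<n$ and $t_j\le\sigma$,

$$Y_{t_j}-Y_{t_j-}=a_j\cdot A(Y_{t_j-})+O(|a_j|^2)=\int_{t_{j-1}}^{t_j}\pi\cdot A(Y)\,ds+O\Big((\sqrt h+\omega_n)\int_{t_{j-1}}^{t_j}|\pi|\,ds\Big).$$

The same expansion holds for $\Theta_j$, with $\theta$ in place of $A$. The integral of $|\pi|$ over an unfinished grid interval is at most $\sqrt{rh}$. Consequently, $Y$ solves (9) on $[0,\sigma]$ up to an additive error $O(\sqrt h+\omega_n)$. Doob's inequality, the Cauchy–Schwarz inequality with $\int|\pi|^2ds\le r$, and Gronwall's lemma now give

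$$\mathbb E^\pi\Big(\sup_{t\le\sigma}|Y_t-X_t|^2\Big)\to0.$$

Since $X$ is continuous and $|X|\le r$ on $[0,\tau]$, the probability of $\{\sigma<\min(\tau+h,T)\}$ tends to zero. Outside this event, $a_j\ne0$ implies $t_j\le\sigma$, and so

$$J_n=\int_0^\tau\pi\cdot\theta(Y)\,ds+O(\sqrt h+\omega_n).$$

Hence $J_n\to I_T$ in probability. The three steps together prove the theorem. □

**Corollary 6** *Suppose that the premia of the paths from $x$ are unbounded below. This holds, in particular, if some loop at $x$ has a non-zero premium. Then, for every horizon and every level, there is a $GD$ and $\tilde N_\alpha>1$.*

**Proof.** We have $p\le\mathcal H1(x)=0$, so Proposition 2 applies. For the particular case, repeat the loop or its reverse. □

### 3.2 Steerable markets

In Sections 3.2 and 3.3 we add the following condition.

**Assumption 2** *The market is steerable, that is, any two points of $D$ are joined by a path with piecewise constant control.* □

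By the Chow–Rashevskii theorem, this holds if $A_1,\dots,A_d$ and their iterated Lie brackets span every tangent space. It covers complete elliptic markets and one-factor stochastic volatility models with non-zero correlation.

A *potential* is a smooth function $u$ with $Au=\theta$. It satisfies $\Theta(\gamma)=u(\gamma(1))-u(\gamma(0))$ for every path, so under Assumption 2 it is unique up to a constant. Put

$$\kappa_u=\mathcal Lu-\frac12\sum_{k=1}^m(A_ku)^2=-e^u\mathcal L(e^{-u}). \tag{16}$$

The sum in (16) includes the untraded shocks.

**Lemma 7** *Suppose that Assumption 2 holds.*

*a) Every point of $D$ has a neighborhood whose points $y$ are reached from $x$ by paths of bounded length, with a premium that is smooth in $y$.*

*b) If every loop at $x$ has zero premium, then there is a potential.*

**Proof.** *a*) Let $E_n(a_1,\dots,a_n)$ be the point reached from $x$ by using the constant controls $a_1,\dots,a_n$ in turn. This map and the associated premium are smooth on an open subset of $\mathbb R^{nd}$. The images of the maps $E_n$ cover $D$. By Sard's theorem, one of them is a submersion at some point, with value $y_0$ say.

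Append a fixed piecewise constant control leading from $y_0$ to the given point. It acts as a local diffeomorphism, so the composed map is still a submersion. A smooth local right inverse provides the required paths.

*b*) Let $u(y)$ be the premium of any path from $x$ to $y$. This is well defined, and it is smooth by *a*). Differentiating along the flow of $A_i$ gives $A_iu=\theta_i$. □

**Theorem 8** *Under Assumptions 1 and 2, the following statements are equivalent.*

*a) The market is compatible with $\rho_\alpha$ for some $\alpha\in(0,1)$.*

*b) There is a potential $u$ with $\inf u>-\infty$ and $\sup\kappa_u<\infty$.*

*If they hold, then*

$$-\log p(T,x)=u(x)-\inf_Du+T\sup_D\kappa_u, \tag{17}$$

*and*

$$z^*=\exp\Big(u(x)-u(X_T)+\int_0^T\kappa_u(X_t)\,dt\Big) \tag{18}$$

*is a strictly positive $SDF$ whose essential supremum is the least among all the $SDF$.*

**Proof.** Suppose *b*), and take $\lambda_k=A_ku$ for $k=1,\dots,m$. By Itô's formula,

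$$\mathcal E\Big(-\int\lambda(X)\cdot dW\Big)_t=\exp\Big(u(x)-u(X_t)+\int_0^t\kappa_u(X_s)\,ds\Big).$$

This local martingale is bounded on $[0,T]$, so $z^*=z^\lambda$ is an $SDF$. Proposition 2 gives *a*), together with

$$-\log p\le\log\|z^*\|_\infty\le u(x)-\inf u+T\sup\kappa_u. \tag{19}$$

Suppose *a*), so that $p>0$. By Corollary 6 and Lemma 7, there is a potential $u$, and it is bounded below. Normalize $\inf u=0$ and put $f=e^{-u}$. Since all points are joined by paths, (10) becomes $\mathcal Hg=f\,\inf_D(g/f)$. Therefore

$$\mathcal H1=f,\qquad\mathcal HP_hf=\chi(h)f,\qquad\text{where }\chi(h)=\inf_D\frac{P_hf}{f}.$$

Theorem 5, with the partition into $n$ equal parts, gives $p\le f(x)\chi(T/n)^{n-1}$.

Fix $y\in D$. Starting from $y$, the state leaves a fixed compact neighborhood before time $h$ with probability $O(h^2)$. Since $f$ is bounded, Itô's formula up to this exit gives

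$$P_hf(y)=f(y)+h\mathcal Lf(y)+o(h).$$

By (16), $\chi(h)\le1-h\kappa_u(y)+o(h)$. Letting $n\to\infty$ we obtain $p\le f(x)e^{-T\kappa_u(y)}$. As $y$ is arbitrary, $\kappa_u$ is bounded above and both inequalities in (19) are equalities. □

The usual way of extending an incomplete model to all claims is to choose premia $\lambda_{d+1},\dots,\lambda_m$ for the untraded shocks, as functions of the state. Absence of arbitrage allows infinitely many choices. Absence of good deals allows at most one.

**Corollary 9** *Under Assumptions 1 and 2, let $\lambda:D\to\mathbb R^m$ be smooth, with $\lambda_i=\theta_i$ for $i\le d$. Then $z^\lambda$ is a bounded $SDF$ if and only if Theorem 8b) holds and $\lambda_k=A_ku$ for $k=1,\dots,m$.*

**Proof.** Sufficiency was shown above. Conversely, $z^\lambda$ is a bounded $SDF$ of the market in which all $m$ shocks are traded with Sharpe ratios $\lambda$. That market is steerable, so Theorem 8 gives a function $u$ satisfying the two bounds and $A_ku=\lambda_k$ for all $k\ge1$. This function is also a potential of the original market. □

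The uniqueness concerns premia that depend only on the state. Path dependent bounded discount factors may exist too, but none has a smaller bound than $z^*$.

**Remark 10** With several assets, the existence of a potential is a strong restriction. Take $D=\mathbb R^d$, $m=d$, $dX=-KX\,dt+dW$ and $\theta(y)=\Gamma y$, for square matrices $K$ and $\Gamma$. A potential exists exactly when $\Gamma$ is symmetric, and then

$$u(y)=\tfrac12y^\top\Gamma y,\qquad\kappa_u(y)=\tfrac12\operatorname{tr}\Gamma-\tfrac12y^\top(\Gamma K+K^\top\Gamma+\Gamma^2)y.$$

Hence $p>0$ if and only if $\Gamma$ is symmetric and both $\Gamma$ and $\Gamma K+K^\top\Gamma+\Gamma^2$ are positive semidefinite. In that case $-\log p=\frac12(x^\top\Gamma x+T\operatorname{tr}\Gamma)$. □

### 3.3 The good deal size on a compact state space

Define the *residual Sharpe ratio*

$$\mathcal S=\sup\left\{\frac{\Theta(\gamma)}{\ell(\gamma)};\ \gamma\text{ a loop},\ \ell(\gamma)>0\right\}. \tag{20}$$

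It lies between $0$ and $\sup|\theta|$. Like $\tilde N_\alpha$, it is an optimal ratio with a dual interpretation as a least modification of the model. It does not depend on the level, the horizon or the initial state.

**Theorem 11** *Suppose that Assumptions 1 and 2 hold and that $D$ is compact.*

*a) We have*

$$\mathcal S=\inf_{u\in C^\infty(D)}\ \max_D|\theta-Au|. \tag{21}$$

*Equivalently, $\mathcal S$ is the infimum of $\max_D|\theta-\theta'|$ over the smooth Sharpe ratios $\theta'$ that make the market compatible at some level.*

*b) If $\mathcal S=0$, then $p>0$ is given by (17), and $\tilde N_\alpha=0$ for $\alpha\ge1-p$.*

*c) If $\mathcal S>0$, then $\tilde N_\alpha>1$ for every $\alpha$, and*

$$\lim_{\alpha\to1}\frac{\log(\tilde N_\alpha-1)}{\log^2(1-\alpha)}=-\frac1{2\mathcal S^2T}. \tag{22}$$

**Proof.** By Lemma 7*a*) and compactness, any two points are joined by a path of length at most some constant $\ell_0$. Put $\bar\theta=\max|\theta|$.

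*a*) Let $s$ be the right hand side of (21). The premium of a loop equals $\int_0^1a\cdot(\theta-Au)(\gamma)$ for every smooth $u$, so $\mathcal S\le s$.

Suppose that $s>0$. Apply the Hahn–Banach and Riesz theorems to the subspace $\{Au\}$ of $C(D;\mathbb R^d)$. They give a probability $\nu$ on $D$ and a Borel function $e:D\to\mathbb R^d$, with $|e|=1$, such that

$$\int e\cdot\theta\,d\nu=s,\qquad\int e\cdot Au\,d\nu=0\quad\text{for every smooth }u.$$

We use the superposition principle (Ambrosio *et al.*, 2008, Theorem 8.2.1) in the following form. Let $G$ be a bounded Borel vector field on a Euclidean space, and let a probability $\nu$ satisfy $\int G\cdot\nabla u\,d\nu=0$ for all $u\in C_c^\infty$. Then, for every $t>0$, there is a random absolutely continuous curve on $[0,t]$ that solves $\dot\gamma=G(\gamma)$ almost everywhere and has law $\nu$ at each time.

Take $G=e\cdot A$ on $D$ and $G=0$ elsewhere. Almost surely the curve stays in the closed set $D$. After rescaling time it is a path of length $t$, and its expected premium is $st$. Hence some path of length $t$ has premium at least $st$. Closing it gives, for large $t$,

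$$\mathcal S\ge\frac{st-\ell_0\bar\theta}{t+\ell_0}.$$

This proves (21). The second description follows from Theorem 8, whose two bounds are automatic on a compact space.

*b*) If $\mathcal S=0$, reversal shows that every loop has zero premium. Apply Lemma 7, Theorem 8 and Proposition 2.

*c*) Some loop has a non-zero premium. Joining it to $x$ and returning by the same path gives such a loop at $x$. Thus $p=0$ and $\tilde N_\alpha>1$.

*Upper bound.* Fix $s>\mathcal S$ and a smooth $u$ with $|\theta-Au|\le s$. Take $\lambda_i=\theta_i$ for $i\le d$ and $\lambda_k=A_ku$ for $k>d$. As $\lambda$ is bounded, $z=z^\lambda$ is an $SDF$. By Itô's formula, $\sum_{k=1}^m\int_0^TA_ku(X)\,dW^k$ is bounded. Hence, for a constant $C$,

$$\log z\le C-\sum_{i\le d}\int_0^T(\theta_i-A_iu)(X)\,dW^i,$$

and $\mathbb E(z^\beta)\le\exp(C\beta+\beta^2s^2T/2)$ for $\beta\ge1$. For large $L$ take $\beta=L/(s^2T)$. Then

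$$\delta_\alpha:=\mathbb E((z-c/2)^+)\le(c/2)^{1-\beta}\,\mathbb E(z^\beta)\le\exp\Big(-\frac{L^2}{2s^2T}+O(L)\Big).$$

Once $\delta_\alpha\le1/2$, the variable $z'=\min\{z,c/2\}/(1-\delta_\alpha)$ belongs to $\Delta_\alpha$. Every pair feasible in (4) then satisfies

$$-\rho_\alpha(U_T-V_T)\le\mathbb E(z'U_T)\le\frac{\mathbb E(zU_T)}{1-\delta_\alpha}\le1+2\delta_\alpha.$$

Letting $\alpha\to1$ and then $s\downarrow\mathcal S$ gives the upper bound in (22).

*Lower bound.* Fix $0<s<\mathcal S$, and take a loop whose ratio of premium to length is less than $-s$. From any state we can travel to this loop and go round it many times. There is therefore a number $\ell$ such that every state starts a path with

$$|a|\le\ell,\qquad\Theta<-s\ell-1.$$

The same control works for nearby states, so finitely many controls suffice. Assign one to each state in a Borel way. Apply Lemma 4 with $r>1+\max_D|y|$. Together with (8), it shows that for all small $\varepsilon$ the assigned strategy satisfies

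$$\mathbb E_y(V^\pi_\varepsilon)\le e^{-s\ell}\quad\text{for every }y\in D.$$

Take $n=\lceil(L+\log4)/(s\ell)\rceil$ and $\varepsilon=T/n$. In each of the $n$ periods of length $\varepsilon$, reinvest all wealth in the strategy assigned to the current state. For large $L$, the Markov property shows that the resulting portfolio $V=V^\pi$ satisfies

$$\mathbb E(V_T)\le e^{-ns\ell}\le\frac1{4c},\qquad\int_0^T|\pi|^2dt\le\Lambda:=\frac{n^2\ell^2}T=(1+o(1))\frac{L^2}{s^2T}.$$

It remains to cap this portfolio. Fix $\delta\in(0,1)$ and put $B=\exp((1+2\delta)\Lambda/2)$. By (8), $V\le M^\pi\exp(\bar\theta\sqrt{T\Lambda})$. Moreover, $\mathbb E((M^\pi_T)^{1+\delta})\le\exp(\delta(1+\delta)\Lambda/2)$. Doob's maximal inequality yields

$$B\,\mathbb P\Big(\sup_tV_t\ge B\Big)\le\exp\Big(-\frac{\delta^2\Lambda}2+2\bar\theta\sqrt{T\Lambda}\Big).$$

Since $\Lambda$ has order $L^2$, this is at most $1/(4c)$ for large $L$. The portfolio $V$, stopped when it reaches $B$, thus has expected pay-off at most $1/(2c)$. By Proposition 2*c*),

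$$\log(\tilde N_\alpha-1)\ge-(1+2\delta)\Lambda/2-\log2.$$

Divide by $L^2$ and let $\alpha\to1$, then $\delta\downarrow0$ and $s\uparrow\mathcal S$. □

**Remark 12** In the Black and Scholes model $D$ may be taken to be a point. Every path is then a loop, and $\mathcal S=|\theta|$. On the scale of (22), a compact steerable market therefore behaves like a Black and Scholes market with Sharpe ratio $\mathcal S$.

For one asset and a factor on the circle, with $A_1=g(y)\partial_y$ and $g>0$, counting the turns of a loop gives

$$\mathcal S=\Big|\oint\frac{\theta}{g}\,dy\Big|\Big/\oint\frac{dy}{g}.$$

This may vanish however large $\max|\theta|$ is. □

### 3.4 Stochastic volatility models and a numerical example

Consider one stock and its variance $v\in D=(0,\infty)$,

$$\frac{dS}S=\mu(v)\,dt+\sqrt v\,dW^1,\qquad dv=b(v)\,dt+g(v)\,dW^v, \tag{23}$$

where $g>0$ and $W^v=\varrho W^1+\sqrt{1-\varrho^2}\,W^2$. Here $d=1$, $\theta=\mu/\sqrt v$ and $A_1=\varrho g\,\partial_v$. If $\varrho\ne0$, the market is steerable and has a potential, with

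$$u'=\frac{\mu}{\varrho\,g\sqrt v},\qquad\kappa_u=bu'+\frac{g^2}2\big(u''-(u')^2\big). \tag{24}$$

Let $k,\bar v,\xi>0$. For a constant $\mu>0$ and $\varrho<0$, put $\eta=\mu/(|\varrho|\xi)$. Substitution in (24) gives the following table.

| Model | Variance | $u$ | $\kappa_u$ |
|---|---|---|---|
| Hull and White | $dv=kv\,dt+\xi v\,dW^v$ | $2\eta/\sqrt v$ | $\frac{3\xi^2-4k}8u-\frac{\xi^2}8u^2$ |
| GARCH diffusion | $dv=k(\bar v-v)dt+\xi v\,dW^v$ | $2\eta/\sqrt v$ | $\frac{3\xi^2+4k}8u-\frac{\xi^2}8u^2-\frac{k\bar v}{8\eta^2}u^3$ |
| Scott | $d\log v=k\log(\bar v/v)dt+\xi\,dW^v$ | $2\eta/\sqrt v$ | $ku\log\frac{u(\bar v)}u+\frac{\xi^2}8(u-u^2)$ |
| 3/2 | $dv=kv(\bar v-v)dt+\xi v^{3/2}dW^v$ | $\eta/v$ | $\eta(k+\xi^2)-(k\bar v+\frac{\xi^2\eta}2)u$ |

We also consider the Heston model $dv=k(\bar v-v)dt+\xi\sqrt v\,dW^v$, under the Feller condition $2k\bar v\ge\xi^2$. All five models satisfy Assumption 1.

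**Corollary 13** *a) Let $\mu>0$ be constant. In each of the four models of the table, $p>0$ if and only if $\varrho<0$. In that case (17) applies. For the Hull and White model and the 3/2 model it reads, respectively,*

$$-\log p=\frac{2\eta}{\sqrt{v_0}}+\frac{((3\xi^2-4k)^+)^2}{32\xi^2}\,T,\qquad-\log p=\eta\Big(\frac1{v_0}+(k+\xi^2)T\Big). \tag{25}$$

*b) In the Heston model with a constant $\mu>0$, we have $p=0$ for every correlation.*

*c) Let $\mu(v)=\mu_1v$, with $\mu_1>0$. If $\varrho\le0$, then $p=0$ in all five models. If $\varrho>0$, the Heston model has $-\log p=\mu_1(v_0+k\bar vT)/(\varrho\xi)$.*

**Proof.** If $\varrho=0$, then $A_1=0$. A non-zero constant control gives a loop with non-zero premium, so $p=0$. Let $\varrho\ne0$.

*a*) For $\varrho<0$, the potential $u$ has range $(0,\infty)$, and each $\kappa_u$ in the table is bounded above. Maximizing it gives (25). For $\varrho>0$, the potential changes sign and is unbounded below.

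*b*) The potential $\mu\log v/(\varrho\xi)$ is unbounded below.

*c*) For $\varrho<0$, the potential is a negative multiple of $\sqrt v$, $\log v$ or $v$, so it is unbounded below. In the Heston model with $\varrho>0$, put $\beta=\mu_1/(\varrho\xi)$. Then $u=\beta v$ and $\kappa_u=\beta k\bar v-(\beta k+\beta^2\xi^2/2)v$. □

As an example, take the Hull and White model with $\xi=2$ and $k=1$. This is the log-normal SABR model with unit volatility of volatility. Let $\mu=5\%$, $\sqrt{v_0}=20\%$ and $\varrho=-0.7$. Then (25) gives

$$-\log p=\frac5{14}+\frac T2.$$

Over one year, the critical level is about $57.6\%$. At the level $97.5\%$, no dynamic strategy produces a $GD$ until the horizon exceeds about $6.66$ years. A Heston model with the same excess return, initial volatility and correlation has $\tilde N_\alpha>100\%$ at every level and every horizon.

## 4 Some actuarial and financial implications

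### 4.1 Actuarial examples

Consider the joint reinsurance and investment problem (50) of Balbás *et al.* (2016). An insurer with capital $C>0$ faces claims $\zeta_0\in L^2$, $\zeta_0\ge0$. It retains a part $0\le\zeta\le\zeta_0$, pays a loaded expected value premium for the rest, and buys a portfolio $V$ with the remaining capital. It minimizes $\rho_\alpha(V_T-\zeta)$.

**Proposition 14** *This problem is bounded if and only if $\alpha\ge1-p(T,x)$.*

**Proof.** If $\alpha<1-p$, the insurer can retain all the claims and add zero-price portfolios whose risk tends to $-\infty$, as in Proposition 24 of that paper. If $\alpha\ge1-p$, then $\rho_\alpha(V_T-\zeta)\ge\rho_\alpha(V_T)\ge-V_0\ge-C$. □

In a steerable market, (17) therefore decides from the coefficients whether the problem is bounded. The horizon matters, which is relevant for long-term liabilities.

**Proposition 15** *Suppose that Assumption 2 and Theorem 8b) hold, that $\theta$ is not identically zero, and that from every initial state $X$ almost surely visits every non-empty open set. Then $\sup\kappa_u>0$, and there is a $GD$ at level $\alpha$ exactly when*

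$$T>\frac{L-u(x)+\inf u}{\sup\kappa_u}.$$

**Proof.** If $\kappa_u\le0$, then $e^{-u(X)}$ is a bounded submartingale, by (16). Stopping it near an arbitrary point shows that $e^{-u(y)}\le e^{-u(y')}$ for all $y,y'$. Then $u$ is constant and $\theta=0$, a contradiction. The threshold follows from (17). □

### 4.2 Financial examples

Under the conditions of Theorem 8*b*), the drift of every portfolio is

$$H\cdot\theta(X)\,dt=d\langle V,u(X)\rangle.$$

Expected gains are thus covariances with one function of the state. This is the single-beta form of the consumption model of Breeden (1979), obtained here from the absence of good deals without assumptions on preferences or equilibrium.

For $\alpha\ge1-p$ we have $z^*\in\Delta_\alpha$. Hence the rule $\Pi(\zeta)=\mathbb E(z^*\zeta)$ prices every claim in $L^2(\mathcal F_T)$ without arbitrage and without good deals at these levels.

In the model (23), this rule gives the variance shock $W^v$ the Sharpe ratio $gu'=\theta/\varrho$. By Corollary 9, it is the only smooth function of $v$ that gives a bounded $SDF$. Leaving the untraded shock unpriced would give $\varrho\theta$ instead. When $\theta>0$ and $-1<\varrho<0$, the variance premium must therefore be negative, with a Sharpe ratio larger in absolute value than that of the stock. In the example of Section 3.4, the initial values are $0.25$ for the stock and about $-0.36$ for the variance.

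## 5 Conclusion

The critical $CVaR$ level of a smooth non-explosive diffusion market is determined by its transition operators and by the premia along the paths of its traded shocks. In steerable markets, good deals can be excluded only if the Sharpe ratios derive from a potential. The potential then gives the critical level, an optimal $SDF$ and the premia of the untraded risks. If the state space is also compact and there is no potential, the distance from the Sharpe ratios to the gradients fixes the asymptotic size of the good deals.

These results concern frictionless markets without position limits. The criterion depends on the coefficients over the whole state space, and Corollary 13 shows that it is sensitive to the specification of the excess return. The rate (22) has been proved only in the compact steerable case, so it does not cover the Heston model.
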